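# Ghost sources and the sample complexity of contamination-source clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $K$ populations is a known background distribution mixed, in an unknown proportion, with an unknown source. From $n$ observations per population, we wish to group the populations by source. Suppose that there are at most $N$ sources, at mutual distance at least $\Delta$. With known proportions, $n\gg\Delta^{-2}$ suffices for every $N$. We show that unknown proportions can make the problem polynomially harder. When the backgrounds are drawn from a $d$-dimensional mixture family, as for categorical data with $d+1$ classes, the minimax sample size for recovering the clusters with at least $m$ members is of order
$$\Delta^{-2}\min(N,\Delta^{-d})^{\frac{2m}{d(md-m-d)}},$$
with no logarithmic factor. Below this order, no method finds a positive fraction of the companions of a typical population. One polynomial-time algorithm attains the threshold for every fixed $m$, with nonparametric sources and arbitrary cluster sizes. For strongly identifiable one-parameter backgrounds, such as Gaussian location or Poisson laws, the same algorithm pays no power of $N$.

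**Keywords:** Admixture, Clustering, Minimax Rate, Phase Transition, Semiparametric Mixture.

## 1 Introduction

Consider $K$ populations with cumulative distribution functions (cdfs)
$$L_i=(1-p_i)G_i+p_iF_i,\qquad i=1,\dots,K. \tag{1}$$
The background $G_i$ is known, while the proportion $p_i$ and the source $F_i$ are not. A single population does not identify $(p_i,F_i)$ without further restrictions, see Bordes et al. (2006) and Patra and Sen (2016). Milhaud et al. (2024a) showed that one can nevertheless test whether two populations have the same source. Milhaud et al. (2024b) then posed the problem of partitioning $K$ populations by source. They proposed a sequence of $k$-sample tests and applied it to COVID-19 mortality in 29 countries. Their analysis keeps $K$ and all distributions fixed while the sample size grows.

This leaves open how much data the clustering requires, and what it costs not to know the proportions. The difficulty is geometric. Population $i$ only reveals that $F_i$ lies on the line through $G_i$ and $L_i$. The lines of a cluster meet at its source. When there are many clusters, unrelated lines also pass within sampling error of a common point. We call such a coincidence a *ghost*, a term borrowed from multisensor tracking (Andrijich and Caccetta, 2003). Similar ambiguities have long been counted in particle velocimetry (Maas et al., 1993).

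Several neighbouring problems have been studied. Kumar et al. (2025) give nearly tight sample complexities for clustering directly observed distributions into a fixed number of groups. Gao et al. (2010) and Marom and Feldman (2019) give approximation algorithms for clustering lines. The closest statistical results concern multi-view matching. Wee et al. (2026) show that three views can be matched when two cannot, and Wang and Hu (2026) locate the threshold through the shared information of the views. In those models the objects are independent draws from a known law. Here the sources are arbitrary separated cdfs, the partition is arbitrary, and each population has its own nuisance parameter.

We establish three results.

i) The error of a greedy covering algorithm is controlled by a weighted count of ghosts, with no assumption on sources or backgrounds (Theorem 2).

ii) For backgrounds drawn from a finite-dimensional mixture family, we determine the minimax sample size (Theorems 4 and 5). It is polynomial in the number of clusters, and each cluster size has its own exponent.

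iii) For strongly identifiable one-parameter backgrounds, the polynomial cost disappears (Theorem 7).

Section 2 sets up the model and Section 3 presents the algorithm. Section 4 states the sample complexity results, and Section 5 discusses their meaning for applications. All proofs are in the Appendix.

## 2 Mathematical background

Fix a probability measure $H$ on $\mathbb R$ and regard cdfs as elements of $L^2(H)$, with norm $\|\cdot\|$. This is the discrepancy used by Milhaud et al. (2024a,b). Cdfs have norm at most 1 and mutual distances at most 1. We observe each $G_i$ and independent samples of size $n$ from the $L_i$, with empirical cdfs $\widehat L_i$. Throughout we assume:

**(A0)** All $p_i$ lie in $[\delta,1]$, for a known $\delta\in(0,1)$.

**(GS)** The $F_i$ take at most $N$ distinct values $\Phi_1,\Phi_2,\dots$, and $\|\Phi_s-\Phi_{s'}\|\ge\Delta$ for $s\ne s'$, where $0<\Delta\le1$.

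The clusters are $\mathcal G_s=\{i:F_i=\Phi_s\}$, with sizes $k_s$. We write $\mathcal G(i)$ for the cluster of $i$ and $k(i)$ for its size. For $m\ge2$, the loss of a partition $\widehat{\mathcal G}$ on the clusters of size at least $m$ is
$$\mathrm{Err}_m=\frac1K\sum_{i:\,k(i)\ge m}\frac{|\widehat{\mathcal G}(i)\,\triangle\,\mathcal G(i)|}{|\widehat{\mathcal G}(i)\cup\mathcal G(i)|-1}. \tag{2}$$
Each term is the Jaccard distance between the true and estimated sets of companions of $i$. It equals 0 when these sets agree and 1 when no true companion is found.

Except in Section 3, the backgrounds are independent draws from a law $\mu$, and the samples are drawn conditionally on them. We consider two kinds of law.

**(A)** *Mixture backgrounds.* We have $G=\sum_{r=0}^d g_rQ_r$, where $d\ge2$, the cdfs $Q_0,\dots,Q_d$ are affinely independent in $L^2(H)$, and $g$ has a bounded density on the $d$-dimensional simplex.

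**(B)** *Strongly identifiable backgrounds.* We have $G=G_\theta$, where $\theta$ has a bounded density on a compact interval $\Theta$ and $\theta\mapsto G_\theta\in L^2(H)$ is $C^3$. For any finitely many distinct $\theta_l\in\Theta$, the vectors $\partial_\theta^rG_{\theta_l}$, $0\le r\le3$, are linearly independent.

Neither assumption restricts the sources. Assumption (A) includes data with $d+1$ categories, by taking point masses for the $Q_r$.

Assumption (B) is the condition of Chen (1995) and Heinrich and Kahn (2018), at order three. It holds for Poisson laws, Gaussian laws of fixed variance and Gamma laws of fixed shape, when $H$ is equivalent to their dominating measure. Indeed, a nontrivial linear relation would produce a nonzero real exponential polynomial with infinitely many real zeros.

The minimax risk is
$$\mathcal R_m(n,N,\Delta)=\inf_{\widehat{\mathcal G}}\ \sup\ \mathbb E\,\mathrm{Err}_m,$$
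where the supremum is over all $K$ and all $(p_i,F_i)_{i\le K}$ satisfying (A0) and (GS).

**Remark 1.** *Some genericity of the backgrounds is necessary. Take nearby points $\Phi_1,\dots,\Phi_m,\Phi_1',\dots,\Phi'_m$ inside the simplex, and place one population on each line $\Phi_r\Phi'_s$, away from these points. Grouping by $r$ and grouping by $s$ then explain the data equally well.*

## 3 Clustering strategy

Choose $\tau\ge1$ and put $\epsilon=\tau/(\delta\sqrt n)$. Call population $i$ *noisy* if $\|\widehat L_i-L_i\|>\delta\epsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\mathbb P(i\text{ is noisy})\le\mathbb P\big(\sup|\widehat L_i-L_i|>\tau/\sqrt n\big)\le2e^{-2\tau^2}. \tag{3}$$
Inverting (1) for every admissible proportion gives the segment
$$\widehat S_i=\{G_i+t(\widehat L_i-G_i):1\le t\le1/\delta\}.$$
We say that $i$ *supports* a point $x\in L^2(H)$ if $\mathrm{dist}(x,\widehat S_i)\le3\epsilon$.

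> **Algorithm 1: Greedy source covering.**
>
> 1. Take as candidates the points $G_i+t(\widehat L_i-G_i)$, for $i\le K$ and $t\in\{1,1+\epsilon,1+2\epsilon,\dots\}\cap[1,1/\delta]$.
> 2. Find a candidate supported by the largest number of remaining populations. Output these populations as a block and remove them.
> 3. Repeat step 2, with the same candidates, until no population remains.

This is the classical greedy rule for set cover (Johnson, 1974). It uses $O(K^2\sqrt n)$ point-to-segment distances, and needs none of $N,\Delta,m,d,\mu$.

For the analysis, define
$$S(G,F)=\{G+t(F-G):\delta\le t\le1/\delta\},\qquad S_i=S(G_i,F_i).$$
A set $J$ of populations is a *ghost* if it meets at least two clusters and some point is within $4\epsilon$ of every $S_j$, $j\in J$. For a set $O$ of populations, let
$$\Xi_m(O)=\sum_{J\text{ ghost},\ |J|=m,\ J\cap O=\emptyset}\Big(\max_{j\in J}k(j)\Big)^{1-m}.$$

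**Theorem 2.** *Assume (A0). For every $m\ge2$ and every set $O$ containing the noisy populations, Algorithm 1 satisfies*
$$\mathrm{Err}_m\le C_m\left\{\frac{|O|}K+\Big(\frac{\Xi_m(O)}K\Big)^{1/m}\right\},$$
*where $C_m$ depends only on $m$.*

This bound is deterministic. It remains valid if the data of the populations in $O$ are altered arbitrarily.

**Remark 3.** *If the proportions are known, replace $\widehat S_i$ by the single candidate $G_i+(\widehat L_i-G_i)/p_i$, and $S_i$ by $\{F_i\}$. The proof is unchanged, and there are no ghosts once $8\epsilon<\Delta$. Thus $n\Delta^2\to\infty$ suffices, whatever $N$ is.*

## 4 Sample complexity

### 4.1 Main results

Under (A), set
$$a=(m-1)(d-1)-1,\qquad \gamma=\frac{2m}{da},\qquad M=\min(N,\Delta^{-d}),\qquad n_m^*=\Delta^{-2}M^{\gamma}. \tag{4}$$
We assume $a\ge1$. This excludes only $d=m=2$, where two generic lines always meet.

**Theorem 4.** *Assume (A0), (GS) and (A). There is a constant $C$, depending only on $\mu,H,\delta,m$, such that Algorithm 1 satisfies*
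$$\mathbb E\,\mathrm{Err}_m\le C\left\{e^{-2\tau^2}+\Big(\frac{\tau^2n_m^*}{n}\Big)^{\frac{a}{2m(m-1)}}\right\}.$$

**Theorem 5.** *Assume (A). There is a constant $C$, depending only on $\mu,H,\delta$, such that whenever $T=\min(n_m^*/n,\,M)>1$,*
$$\mathcal R_m(n,N,\Delta)\ge1-\frac{C}{\sqrt{\log T}}.$$
*This holds even if all clusters are known to have exactly $m$ members.*

Letting $\tau$ grow slowly in Theorem 4 gives the following transition.

**Corollary 6.** *Assume (A) and fix $m$. If $n/n_m^*\to\infty$, then $\mathcal R_m\to0$. If $n/n_m^*\to0$ and $M\to\infty$, then $\mathcal R_m\to1$.*

The exponent has a heuristic explanation. Pack $M$ sources into a $d$-dimensional ball of radius $R=\Delta M^{1/d}$. Concurrence of $m$ lines imposes $a$ equations, so $m$ unrelated lines form a ghost with probability about $(R\sqrt n)^{-a}$. A population belongs to about $M^{m-1}$ sets of size $m$. These quantities balance at $n=n_m^*$, in agreement with the shared-information criterion of Wang and Hu (2026). Theorem 4 shows that no arrangement of sources in $L^2(H)$, and no imbalance of cluster sizes, is worse than this one.

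The exponent $\gamma$ is strictly decreasing in $m$, so there are infinitely many distinct transitions. When $n_{m+1}^*\ll n\ll n_m^*$, clusters of size $m+1$ are recoverable, while in the worst case those of size $m$ are not even partly recoverable.

Table 1: The exponent $\gamma$.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\to\infty$ |
|---|---|---|---|---|---|
| $d=2$ | excluded | 3 | 2 | 5/3 | 1 |
| $d=3$ | 4/3 | 2/3 | 8/15 | 10/21 | 1/3 |
| $d=4$ | 1/2 | 3/10 | 1/4 | 5/22 | 1/6 |

Since Theorem 5 is uniform in $m$, a factor $M^{2/(d(d-1))}$ is unavoidable however large the clusters are.

### 4.2 Strongly identifiable backgrounds

Theorem 5 exploits the linear relations among mixture backgrounds. Under (B) there are no such relations, and the answer changes.

**Theorem 7.** *Assume (A0), (GS) and (B), and put $\eta=\epsilon/\Delta$. For all $b\ge1$ and $\beta>0$ there is $\eta_0>0$, depending only on $b,\beta,\mu,H,\delta$, with the following property. If $\eta\le\eta_0$ and $N\le\eta^{-b}$, then Algorithm 1 satisfies*
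$$\mathbb E\,\mathrm{Err}_2\le Ce^{-2\tau^2}+\beta,$$
*where $C$ is an absolute constant. Consequently, for every $c>0$, we have $\mathcal R_2\to0$ when $n\Delta^2\to\infty$ and $n\Delta^2\ge N^c$.*

## 5 Real world implications

The mortality data of Milhaud et al. (2024b) have four age classes, which corresponds to $d=3$. If the number of clusters is unrestricted, the minimax separation is then $n^{-1/6}$ for pairs, $n^{-1/4}$ for triples and $n^{-5/18}$ for quadruples. With known proportions it would be $n^{-1/2}$.

Agreement between two populations is therefore much weaker evidence than agreement among three. This is why Algorithm 1 starts from the best supported source, rather than from the closest pair. Ghosts are also one mechanism for the non-transitive pairwise decisions that those authors report.

These are worst-case orders of magnitude, and they do not decide whether a particular cluster of countries is real. We have not determined the constants at the transitions or the exact subpolynomial cost under (B). Nonlinear background families with several parameters are covered only by Theorem 2.

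## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on the quantities allowed in the theorem being proved.

### A.1 Proof of Theorem 2

Let $i\notin O$. Since $F_i=G_i+(L_i-G_i)/p_i$, the source $F_i$ is within $\epsilon$ of $\widehat S_i$ and within $2\epsilon$ of a candidate. Also, every point of $\widehat S_i$ is within $\epsilon$ of $S_i$. Two facts follow.

(F1) The members of a cluster that lie outside $O$ support a common candidate.

(F2) A subset of a block that avoids $O$ and meets two clusters is a ghost.

**Late populations.** Fix $\vartheta>0$. Call $i\notin O$ *late* if its block has fewer than $\vartheta k(i)$ elements. Consider the first step that removes a late member of $\mathcal G_s$. All late members of $\mathcal G_s$ are then available, and by (F1) they support a common candidate. By the greedy rule there are fewer than $\vartheta k_s$ of them. Hence at most $\vartheta K$ populations are late.

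**Blocks are nearly pure.** Label each block $B$ with $|B|\ge m$ by a cluster having the most members in $B$. Call its other members *misplaced*, and let $\iota(B)$ be their number. Let $z(B)$ count the members of $B$ that are late or in $O$.

A uniform $m$-subset $J$ of $B$ meets two clusters with probability at least $\iota(B)/|B|$, as one sees by drawing its first two elements. It contains a late population or a member of $O$ with probability at most $mz(B)/|B|$. If the first event occurs and the second does not, then $J$ is a ghost by (F2), and $|B|\ge\vartheta\max_{j\in J}k(j)$. Since $\binom{|B|}m\ge(|B|/m)^m$, we get
$$\iota(B)\le mz(B)+m^m\vartheta^{1-m}\sum_{J\subset B\setminus O,\ J\text{ ghost},\ |J|=m}\Big(\max_{j\in J}k(j)\Big)^{1-m}.$$
The total number $I$ of misplaced populations therefore satisfies
$$I\le m|O|+m\vartheta K+m^m\vartheta^{1-m}\Xi_m(O). \tag{5}$$

**Clusters are nearly whole.** Let $k_s\ge m$, and let $e_s$ count the members of $\mathcal G_s$ that are misplaced or in $O$. If $k_s-e_s<m$, then $e_s\ge1$, and the cluster contributes at most $k_s\le me_s$ to the sum in (2).

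Otherwise, consider the first block $B_s$ containing one of the other $k_s-e_s$ members. By (F1), $|B_s|\ge k_s-e_s\ge m$. That member is not misplaced, so $B_s$ is labelled $s$. Thus
$$|B_s\triangle\mathcal G_s|\le e_s+2\iota(B_s).$$
In (2), each member of $\mathcal G_s\setminus B_s$ contributes at most 1, and each member of $\mathcal G_s\cap B_s$ at most $|B_s\triangle\mathcal G_s|/(k_s-1)$. So the cluster contributes at most $3e_s+6\iota(B_s)$.

The blocks $B_s$ are distinct, hence $K\,\mathrm{Err}_m\le(m+3)(|O|+I)+6I$. Insert (5) with $\vartheta=(\Xi_m(O)/K)^{1/m}$, or let $\vartheta\to0$ if $\Xi_m(O)=0$. ∎

### A.2 Proof of Theorem 4

Put $\eta=\epsilon/\Delta$ and $D=2/\delta$, and define
$$w(y,F)=\mu\{G:\mathrm{dist}(y,S(G,F))\le9\epsilon\}.$$
The sources need not lie in a finite-dimensional space, so we cannot count them by volume. The next lemma replaces such a count.

**Lemma 8.** *Assume (A), (GS) and $\eta\le\delta/72$. Let $y\in L^2(H)$ be within distance $D$ of every cdf. Then*

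*i) $w(y,F)\le C(\epsilon/\|y-F\|)^{d-1}$ for every cdf $F\ne y$;*

*ii) $\displaystyle\sum_{s:\,\|y-\Phi_s\|\ge\Delta/4}w(y,\Phi_s)\le C\lambda$, where $\lambda=M^{1/d}\eta^{d-1}$.*

*Proof.* Let $V$ be the affine hull of the $Q_r$, with its $d$-dimensional volume. For a unit vector $e$, let $P$ be the orthogonal projection onto $e^\perp$, and set
$$\Gamma(e,b)=\{G\in V:\ \|P(G-y)\|\le b\,|\langle G-y,e\rangle|,\ \ |\langle G-y,e\rangle|\le D\}.$$
We claim that
$$\mathrm{vol}\,\Gamma(e,b)\le(b/b')^{d-1}\,\mathrm{vol}\,\Gamma(e,b')\qquad(0<b\le b'). \tag{6}$$
The direction space of $V$ contains a $(d-1)$-dimensional subspace $U$ orthogonal to $e$. Let $P_U$ be the projection onto it. The map $G\mapsto G+(b'/b-1)P_U(G-y)$ preserves $V$ and has Jacobian $(b'/b)^{d-1}$. It leaves $\langle G-y,e\rangle$ unchanged and multiplies $\|P(G-y)\|$ by at most $b'/b$. This proves (6). Moreover $\mathrm{vol}\,\Gamma(e,1)\le C$, since this set lies within distance $2D$ of $y$.

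Write $F-y=re$ with $r=\|F-y\|$. If $\mathrm{dist}(y,S(G,F))\le9\epsilon$, then $F$ is within $9\epsilon/\delta$ of the line through $y$ and $G$. For $r\ge18\epsilon/\delta$, this implies $G\in\Gamma(e,18\epsilon/(\delta r))$. Since $\mu$ has a bounded density, (6) with $b'=1$ gives i). For smaller $r$, i) is trivial.

For ii), write $\Phi_s-y=r_se_s$ with $r_s\ge\Delta/4$. By (6),
$$w(y,\Phi_s)\le C\eta^{d-1}\,\mathrm{vol}\,\Gamma_s,\qquad\Gamma_s=\Gamma\big(e_s,\Delta/(4r_s)\big).$$
If $G\ne y$ belongs to $\Gamma_s$, then $\Phi_s$ is within $\Delta/4$ of the line through $y$ and $G$. The projections of all such sources onto this line are $\Delta/2$-separated. So, for $r\ge\Delta$, the point $G$ belongs to at most $5r/\Delta$ of the sets $\Gamma_s$ with $r_s\le r$. All these sets lie within distance $2D$ of $y$. Integrating over $G$ gives
$$\sum_{s:\,\Delta/4\le r_s\le r}w(y,\Phi_s)\le C\eta^{d-1}r/\Delta.$$
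If $M=\Delta^{-d}$, take $r=D$, which covers all sources. If $M=N$, take $r=\Delta N^{1/d}$. By i), the remaining sources then contribute at most $CN(\epsilon/r)^{d-1}=C\lambda$. ∎

We now count the ghosts. Let
$$\zeta=M^{m/d}\eta^a=(\tau/\delta)^a(n_m^*/n)^{a/2}.$$
The theorem is trivial unless $\zeta$ is smaller than a fixed constant. Since $\eta^a\le\zeta$, we may assume $\zeta\le1$ and $\eta\le\delta/72$.

For $l\in\mathbb Z$, let $y_{i,l}$ be the point of $S_i$ at signed distance $l\epsilon$ from $F_i$, when it exists. It depends only on $G_i$, and $|l|\le1/(\delta\epsilon)$.

Let $J$ be a ghost, and let $x$ be within $4\epsilon$ of all its segments. Choose $i\in J$ whose source is closest to $x$, and then $l$ with $\|x-y_{i,l}\|\le5\epsilon$. Every $S_j$, $j\in J$, passes within $9\epsilon$ of $y_{i,l}$.

If $j\in J$ and $F_j\ne F_i$, then $r=\|x-F_j\|\ge\Delta/2\ge10\epsilon$. Hence $\|y_{i,l}-F_j\|\ge r/2$ and $|l|\epsilon\le3r/2$, so
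$$\|y_{i,l}-F_j\|\ge\tfrac14\max(\Delta,|l|\epsilon). \tag{7}$$
By Lemma 8, the sum of $w(y_{i,l},\Phi_s)$ over the sources satisfying (7) is at most $v_l$, and $w(y_{i,l},F_i)\le u_l$, where
$$v_l=C\min(\lambda,N|l|^{1-d}),\qquad u_l=C(1+|l|)^{1-d}.$$

The weight of $J$ in $\Xi_m$ is at most $\prod_{j\in J\setminus\{i\}}k(j)^{-1}$. These factors turn sums over populations into sums over sources. Given $G_i$, the other segments are independent, and at least one of them comes from another cluster. Therefore, by Hölder's inequality,
$$\mathbb E\,\Xi_m(\emptyset)\le K\sum_{|l|\le1/(\delta\epsilon)}v_l(u_l+v_l)^{m-2}\le K\,\|v\|_{m-1}\,\|u+v\|_{m-1}^{m-2}.$$

Since $(m-1)(d-1)>1$, we have $\|u\|_{m-1}\le C$. Put $l_0=M^{1/d}/\eta$. If $M=N$, then $v_l=C\lambda\min\{1,(l_0/|l|)^{d-1}\}$. If $M=\Delta^{-d}$, the sum has at most $Cl_0$ terms. In both cases
$$\|v\|_{m-1}^{m-1}\le C\lambda^{m-1}l_0=C\zeta.$$
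Thus $\mathbb E\,\Xi_m(\emptyset)\le CK\zeta^{1/(m-1)}$. Apply Theorem 2 with $O$ the set of noisy populations, and conclude by (3) and Jensen's inequality. ∎

### A.3 Proof of Theorem 5

We show that a draw from the posterior has little overlap with the truth. The comparison of a weighted partition function with the full one is a form of the planting argument of Achlioptas and Coja-Oghlan (2008), see also Mossel et al. (2023). No constant in this proof depends on $m$.

We may assume that $T$ is large. The risk is nonincreasing in $n$, so we may replace $n$ by $\max(n,\lceil\Delta^{-2}M^{\gamma/2}\rceil)$, keeping the original $T$. Since $\gamma\ge2/(d(d-1))$, we then have
$$n\Delta^2\ge T^c,\qquad\rho:=n/n_m^*\le2T^{-c}. \tag{8}$$
Write $u=n^{-1/2}$, and let $|\cdot|$ be the Euclidean norm on the affine hull of the simplex.

**Step 1: the prior.** We use sources $\Phi_s=\sum_rf_{s,r}Q_r$. By equivalence of norms, there is $C_0\ge1$ such that (GS) holds when the vectors $f_s$ are $h$-separated, where $h=C_0\Delta$.

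Let $N_0=\lfloor cM\rfloor$. Take $N_0$ cubes $\mathcal C_s$ of side $h$, centred on a grid of mesh $2h$, inside the ball $\mathcal B$ of radius $R=ChN_0^{1/d}$ about the barycentre. For $c$ small, all points of $\mathcal B$ have coordinates at least $1/(2d+2)$. Note that $u\le h\le R$.

Set $K=mN_0$ and draw independently:

- each $f_s$ uniformly in $\mathcal C_s$;
- each $p_i$ uniformly in $[\delta,1]$;
- a labelling $\sigma:\{1,\dots,K\}\to\{1,\dots,N_0\}$, uniformly among those taking each value $m$ times.

We reveal the component $Q_r$ that generated each observation, which can only lower the Bayes risk. The data then reduce to $Y=(g_i,y_i)_{i\le K}$. Here $y_i$ is the frequency vector of $n$ multinomial trials with probabilities $\ell_i=(1-p_i)g_i+p_if_{\sigma(i)}$.

Let $\mathrm M_\ell(y)$ denote the multinomial mass function. Let $P_x(y\mid g)$ be the average of $\mathrm M_{(1-p)g+px}(y)$ over $p\in[\delta,1]$.

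**Step 2: a likelihood estimate.** All vectors $\ell$ that occur have coordinates at least $c_0=\delta/(2d+2)$. They satisfy
$$\mathrm M_\ell(y)\le Cu^de^{-n|y-\ell|^2/4}. \tag{9}$$
Indeed, Pinsker's inequality gives $\mathrm M_\ell(y)\le\mathrm M_y(y)e^{-n|y-\ell|^2/2}$. If $|y-\ell|\le c_0/2$, then $\mathrm M_y(y)\le Cu^d$ by Stirling's formula. Otherwise $e^{-n|y-\ell|^2/4}\le Cu^d$.

Let $\Omega_g$ be the convex hull of $g$ and $\mathcal B$. Define a reference law on frequency vectors by
$$q_g(y)\propto\exp\{-n\,\mathrm{dist}(y,\Omega_g)^2/4\}.$$
The set $\Omega_g$ is covered by $CR^{d-1}u^{-d}$ balls of radius $u$, and $\sum_ye^{-n|y-z|^2/8}\le Cu^{-d}$ for every $z$. The normalizing constant of $q_g$ is therefore at most $CR^{d-1}u^{-2d}$.

For $\ell,\ell'\in\Omega_g$ we have $2\,\mathrm{dist}(y,\Omega_g)^2\le|y-\ell|^2+|y-\ell'|^2$. With (9) and the parallelogram identity, this gives
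$$\sum_y\frac{\mathrm M_\ell(y)\mathrm M_{\ell'}(y)}{q_g(y)}\le CR^{d-1}\sum_ye^{-n(|y-\ell|^2+|y-\ell'|^2)/8}\le CR^{d-1}u^{-d}e^{-n|\ell-\ell'|^2/16}.$$

Take $\ell=(1-p)g+px$ and $\ell'=(1-p')g+p'f$, where $x,f\in\mathcal B$, and average over independent $g,p,p'$. We have
$$\ell-\ell'=p(x-f)+(p-p')(f-g).$$
Given $p$, the density of the last term at a point $v$ is at most $C\int_{|z|\ge|v|/2}|z|^{-d}dz\le C|v|^{1-d}$, the integral being over real $z$. The convolution of $|v|^{1-d}$ with $u^{-d}e^{-n|v|^2/16}$ is at most $C\max(u,|v|)^{1-d}$. As $p\ge\delta$, we obtain
$$\kappa(x,f):=\mathbb E_g\sum_y\frac{P_x(y\mid g)P_f(y\mid g)}{q_g(y)}\le C\Big(\frac R{\max(u,|x-f|)}\Big)^{d-1}. \tag{10}$$

**Step 3: the posterior forgets the labels.** Let $(\sigma',f',p')$ be drawn from the posterior given $Y$, conditionally independently of the truth. Put $\Lambda_j(x)=P_x(y_j\mid g_j)/q_{g_j}(y_j)$. For $b\ge1$ define
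$$Z_b=\frac{m!^{N_0}}{K!}\sum_{\tilde\sigma}\ \prod_{s=1}^{N_0}h^{-d}\int_{\mathcal C_s}\ \prod_{j:\,\tilde\sigma(j)=s}b^{\mathbb I\{\sigma(j)=s\}}\Lambda_j(x)\,dx,$$
where $\tilde\sigma$ ranges over the labellings of Step 1.

The variable $Z_1$ is the likelihood ratio of $Y$ with respect to the product reference law. So $\mathbb E\log Z_1\ge0$, being a Kullback–Leibler divergence. The ratio $Z_b/Z_1$ is the conditional mean of $b^{\#\{j:\sigma'(j)=\sigma(j)\}}$ given $(Y,\sigma)$. Applying Jensen's inequality twice,
$$K\,\mathbb P(\sigma'(1)=\sigma(1))\log b\le\mathbb E\log(Z_b/Z_1)\le\log\mathbb EZ_b. \tag{11}$$

Given $(\sigma,f)$, the pairs $(g_j,y_j)$ are independent, and $\Lambda_j(x)$ has mean $\kappa(x,f_{\sigma(j)})$. The sum $m!^{N_0}\sum_{\tilde\sigma}$ is a sum over bijections from $\{1,\dots,N_0\}\times\{1,\dots,m\}$ to $\{1,\dots,K\}$. After taking the expectation, enlarge it to a sum over all maps. Using $K!\ge(K/e)^K$, we find
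$$\mathbb E[Z_b\mid\sigma,f]\le\prod_sh^{-d}\int_{\mathcal C_s}\Big[\frac e{N_0}\Big(b\,\kappa(x,f_s)+\sum_{s'\ne s}\kappa(x,f_{s'})\Big)\Big]^mdx.$$

For $x\in\mathcal C_s$, the $j$th nearest of the other sources is at distance at least $chj^{1/d}$. By (10),
$$\sum_{s'\ne s}\kappa(x,f_{s'})\le C(R/h)^{d-1}N_0^{1/d}\le CN_0.$$
Since $m(d-1)-d=a\ge1$, (10) also gives
$$h^{-d}\int_{\mathcal C_s}\big(\kappa(x,f_s)/N_0\big)^mdx\le C^mN_0^{-m/d}(h/u)^a\le C^m\rho^{a/2}.$$
Choose $b=\rho^{-a/(2m)}$, so that $\mathbb EZ_b\le C^K$. As $a/m\ge1/3$, (8) and (11) yield
$$\mathbb P(\sigma'(1)=\sigma(1))\le C/\log T. \tag{12}$$

**Step 4: the posterior forgets the companions.** Let $E=\{\sigma(1)=\sigma(2)\}$ and $E'=\{\sigma'(1)=\sigma'(2)\}$. Both have probability $(m-1)/(K-1)$. By exchangeability of the indices $2,\dots,K$, the bound (12) also holds conditionally on $E$.

Let $A\ge1$, and let $\ell_i'$ be the analogue of $\ell_i$ for the posterior draw. The posterior draw and the truth have the same joint law with $Y$. By Chebyshev's inequality, outside a subset of $E\cap E'$ of probability at most $4A^{-2}\mathbb P(E)$, we therefore have
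$$|y_i-\ell_i|\le Au,\qquad|y_i-\ell'_i|\le Au\qquad(i=1,2).$$

Suppose that these inequalities hold on $E\cap E'$, and that $\sigma'(1)\ne\sigma(1)$. Write $x=f_{\sigma(1)}$ and $x'=f'_{\sigma'(1)}$. Then $|x-x'|\ge h$, and $x'$ is within $2Au/\delta$ of the line through $x$ and $g_i$, for $i=1,2$. These two lines thus form an angle at most $CAu/\Delta$. Given $(\sigma,f,g_1)$, this last event has probability at most $CAu/\Delta$, because $g_2$ has a bounded density and $d\ge2$.

Taking $A=(\Delta/u)^{1/3}$ and using (8), we conclude that
$$\mathbb P(E'\mid E)\le C/\log T+4A^{-2}+CAu/\Delta\le C/\log T.$$

**Step 5: the risk.** Let $\pi_{ij}=\mathbb P(\sigma(i)=\sigma(j)\mid Y)$. Then
$$\mathbb E\sum_{j\ne i}\pi_{ij}^2=(K-1)\,\mathbb P(E\cap E')=(m-1)\,\mathbb P(E'\mid E).$$
Suppose that a procedure gives $i$ the set of companions $J$. By the Cauchy–Schwarz inequality, one minus the $i$th term of (2) has posterior mean at most
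$$\frac{\sum_{j\in J}\pi_{ij}}{\max(|J|,m-1)}\le\Big(\frac1{m-1}\sum_{j\ne i}\pi_{ij}^2\Big)^{1/2}.$$
Hence every procedure has Bayes risk at least $1-\mathbb P(E'\mid E)^{1/2}\ge1-C/\sqrt{\log T}$. ∎

### A.4 Proof of Theorem 7

We also write $\mu$ for the law of $\theta$.

**Lemma 9.** *Assume (B).*

*i) For any finite family of disjoint compact intervals $I\subset\Theta$, there is $c>0$ such that $\|\sum_Ih_I\|\ge c\max_I\|h_I\|$ whenever each $h_I$ is a linear combination of at most four $G_\theta$ with $\theta\in I$.*

*ii) $\|\alpha G_\theta+\alpha'G_{\theta'}\|\ge c\,(|\alpha+\alpha'|+|\alpha'||\theta-\theta'|)$ for all real $\alpha,\alpha'$.*

*iii) $\mu\{\theta:\mathrm{dist}(G_\theta,E)\le r\}\le Cr^{1/3}$ for every linear subspace $E$ of dimension at most 3.*

*Proof.* The divided differences $G[\theta_1],G[\theta_1,\theta_2],\dots,G[\theta_1,\dots,\theta_4]$ are continuous on $\Theta^4$, including at repeated nodes. They span the same space as the derivatives $\partial_\theta^rG_\theta$, where $\theta$ is a node and $r$ is less than its multiplicity.

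Take four nodes in each interval. By (B), all the resulting divided differences are linearly independent. By compactness, their Gram matrix is uniformly bounded and uniformly positive definite. Expanding each $h_I$ by Newton's interpolation formula proves i). The same bound, applied to the single interval $\Theta$, proves ii), because
$$\alpha G_\theta+\alpha'G_{\theta'}=(\alpha+\alpha')G[\theta]+\alpha'(\theta'-\theta)G[\theta,\theta'].$$

For iii), suppose that the set contains four points at mutual distance at least $l\le1$. Their four divided differences are within $Cr/l^3$ of $E$. They are uniformly independent and $\dim E\le3$, so $r/l^3\ge c$. For small $r$, the set is therefore covered by three intervals of length $Cr^{1/3}$. ∎

If many populations were involved in ghosts, there would be many walks that pass from source to source along ghosts. We show that the endpoints of such a walk constrain it too strongly for this to happen. Counting walks with non-conflicting labels is an idea from extremal graph theory, see for instance Janzer (2023).

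Since $N$ is only an upper bound on the number of clusters, we set $N=\eta^{-b}$.

**Step 1: a fractional matching.** A *type* is a pair $z=(s,\theta)$. Give the types the probability measure $\omega$ under which $s$ has mass $k_s/K$ and $\theta$ is independent with law $\mu$. Call $z=(s,\theta)$ and $z'=(s',\theta')$ *linked* if $s\ne s'$ and, for some $t,t'\in[\delta,1/\delta]$,
$$\|(1-t)G_\theta+t\Phi_s-(1-t')G_{\theta'}-t'\Phi_{s'}\|\le8\epsilon. \tag{13}$$
Set $W(z,z')=K/\max(k_s,k_{s'})$ for linked types, and $W=0$ otherwise.

Consider the symmetric functions $\psi$ with $0\le\psi\le W$ and $\int\psi(z,\cdot)\,d\omega\le1$ almost everywhere. They form a weakly compact subset of $L^2(\omega^2)$. Choose one that maximizes $|\psi|=\iint\psi\,d\omega^2$.

Let $\mathcal Z=\{z:\int\psi(z,\cdot)\,d\omega>1/2\}$, so that $\omega(\mathcal Z)\le2|\psi|$. We have $\psi=W$ almost everywhere on $\mathcal Z^c\times\mathcal Z^c$. Otherwise, adding $(W-\psi)/(2K)$ on this set would contradict maximality.

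Let $O$ consist of the noisy populations and those whose type is in $\mathcal Z$. Then
$$\mathbb E|O|/K\le2e^{-2\tau^2}+2|\psi|,\qquad\mathbb E\,\Xi_2(O)/K\le\iint_{\mathcal Z^c\times\mathcal Z^c}W\,d\omega^2\le|\psi|.$$
By Theorem 2, it is enough to prove that $|\psi|\to0$ uniformly as $\eta\to0$.

**Step 2: discarding long links.** If $\eta\le1/16$, then (13) and (GS) force $\max(|1-t|,|1-t'|)\ge\Delta/4$. Call a link *long* if (13) has a solution for which this maximum exceeds $N^6\epsilon$.

For a long link, one of the two backgrounds is within $8N^{-6}$ of the span of the other background and the two sources. By Lemma 9 iii), for given $s,s'$ this has $\mu^2$-measure at most $CN^{-2}$. Long links thus contribute at most $CN^{-2}\sum_{s,s'}k_s/K\le C/N$ to $|\psi|$, and we set $\psi=0$ on them. The remaining links satisfy
$$\Delta/4\le\max(|1-t|,|1-t'|)\le N^6\epsilon. \tag{14}$$

Suppose that $|\psi|\ge\beta_0$ for a fixed $\beta_0>0$. Fix an even integer $q>42b$. From now on constants may also depend on $q$ and $\beta_0$. We derive a contradiction for small $\eta$.

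**Step 3: there are many walks.** A *walk* is a sequence $(s_0,\theta_1,\theta_1',s_1,\dots,\theta_q,\theta'_q,s_q)$ in which $(s_{j-1},\theta_j)$ and $(s_j,\theta_j')$ form a link that is not long, for every $j$. We call the $\theta_j,\theta_j'$ its *labels*. With respect to counting measure times $\mu^{2q}$, give the walks the density
$$\frac{k_{s_0}}K\prod_{j=1}^q\frac{k_{s_j}}K\,\psi\big((s_{j-1},\theta_j),(s_j,\theta_j')\big). \tag{15}$$
Each of the $q$ factors in the product is at most 1, and the measure is invariant under reversal of the walk.

Let $P$ be the self-adjoint operator with kernel $\iint\psi((s,\theta),(s',\theta'))\,d\mu^2$ relative to the probability weights $k_s/K$. Since $q$ is even, Jensen's inequality for the spectral measure shows that the total mass of (15) is
$$\langle1,P^q1\rangle\ge\langle1,P1\rangle^q\ge\beta_0^q.$$

Integrate out $(s_j,\theta_j')$ for $j=q,\dots,1$, using $\int\psi(z,\cdot)\,d\omega\le1$. This shows that the marginal of $(\theta_1,\dots,\theta_q)$ is dominated by $\mu^q$. By reversal, so is that of $(\theta'_1,\dots,\theta_q')$.

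Fix finitely many disjoint compact intervals, called *cells*, such that $q$ independent draws from $\mu$ fall in $q$ distinct cells with probability at least $1-\beta_0^q/4$. Call a walk *spread* if the $\theta_j$ lie in distinct cells and the $\theta'_j$ lie in distinct cells. Spread walks have mass at least $\beta_0^q/2$. Each has at most two labels in any cell.

**Step 4: coordinates for a walk.** For each step of a walk, fix a solution $(t_j,t_j')$ of (13). Define
$$A_j=\prod_{l\le j}\frac{t_l'}{t_l},\qquad\alpha_j=\frac{A_{j-1}(1-t_j)}{t_j},\qquad\alpha_j'=-\frac{A_{j-1}(1-t'_j)}{t_j}.$$
Multiplying (13) at step $l$ by $A_{l-1}/t_l$ and summing over $l\le j$ gives
$$A_j\Phi_{s_j}=\Phi_{s_0}+\sum_{l\le j}(\alpha_lG_{\theta_l}+\alpha_l'G_{\theta_l'})+O(\epsilon),\qquad A_j=1+\sum_{l\le j}(\alpha_l+\alpha'_l). \tag{16}$$
We have $\delta^{2q}\le A_j\le\delta^{-2q}$. By (14), all coefficients are $O(N^6\epsilon)$, and for each $j$ at least one of $\alpha_j,\alpha_j'$ has modulus at least $c\Delta$. We *mark* one such coefficient for each $j$.

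Suppose that two walks have the same $s_0$ and the same labels, and that their coefficients differ by at most $c_1\Delta$. By (16), their $j$th sources are within $C(c_1\Delta+\epsilon)$ of each other. For $c_1$ and $\eta$ small, (GS) forces the walks to coincide.

**Step 5: there are few walks.** Fix $s_0$. Divide the spread walks into classes according to $s_q$, the integer $\lfloor A_q/\epsilon\rfloor$, the cell of each label, and the marks. Since $A_q=1+O(N^6\epsilon)$, there are at most $CN^7$ classes.

Within a class, the full sum in (16) is constant up to $O(\epsilon)$. Choose a reference walk in the class, and let $D_I$ be the part of its sum that comes from the cell $I$. For any other walk in the class, the corresponding part differs from $D_I$ by a combination of at most four $G_\theta$, $\theta\in I$. By Lemma 9 i),
$$\text{the part of the sum coming from }I\text{ equals }D_I+O(\epsilon). \tag{17}$$

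Given the labels in an occupied cell $I$, consider all values of their coefficients that satisfy (17), are $O(N^6\epsilon)$, and have modulus at least $c\Delta$ where marked. Let $\nu_I$ be the number of boxes of a grid of mesh $c_1\Delta$ that meet this set. It depends only on the labels in $I$. By Step 4, the number of walks in the class with given labels is at most $\prod_I\nu_I$.

We bound $\nu_I$ by Lemma 9 ii). If $I$ contains one label, its coefficient lies in an interval of length $O(\epsilon)$, so $\nu_I\le C$. If $I$ contains two labels $\theta,\theta'$, the sum of their coefficients is determined up to $O(\epsilon)$, and each coefficient up to $O(\epsilon/|\theta-\theta'|)$. Therefore
$$\nu_I\le C+C\eta\min(|\theta-\theta'|^{-1},N^6).$$
The second term has $\mu^2$-integral $O(\eta\log N)=O(\eta^{1/3})$. So $\int\nu_I\le C$ for every occupied cell.

Now suppose that $I$ contains a marked label. Divide (17) by the marked coefficient. We see that $\nu_I=0$ unless the marked background is within $O(\eta)$ of the span of $D_I$ and the other background in $I$, if there is one. By Lemma 9 iii), this event has measure $O(\eta^{1/3})$. Hence $\int\nu_I\le C\eta^{1/3}$ for such a cell.

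At least $q/2$ cells contain a marked label, and the integral of $\prod_I\nu_I$ factorizes over the cells. The density (15) is at most $k_{s_0}/K$. Summing over the classes and over $s_0$, we obtain
$$\beta_0^q/2\le CN^7\eta^{q/6}=C\eta^{q/6-7b}.$$
Since $q>42b$, this is false for small $\eta$, which proves the first assertion. For the second, take $\tau=(n\Delta^2)^{1/4}$ and $b>\max(1,4/c)$. ∎
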